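# Limits of hyperplane activation for rounds of generalized intersection cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized intersection cuts (GICs) are obtained by activating additional constraints on the cone of an optimal basis. We ask how many activations per cut are needed for repeated rounds to converge to the optimum. We consider feasible problems with a finite linear programming bound, one binary variable, and $n-1$ continuous variables.

Suppose every round adds all GICs that activate at most $k\ge4$ original constraints. We prove that the bounds converge to the optimum on every such problem if and only if $k\ge n-1$. For $k=n-2$, infinitely many rounds can close an arbitrarily small fraction of the gap, even though every linear program has a unique, nondegenerate optimum.

A second construction, with $k\ge2$ and $n=7k+9$, shows the same failure when irredundant earlier cuts may also be activated. It applies to any procedure whose rounds contain all cuts from partial activation of two hyperplanes and contain only cuts available from full activation of $k$.

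## 1 Introduction

Cuts read from an optimal simplex tableau are cheap, but they see only the constraints of one basis. The generalized intersection cuts (GICs) of Balas and Margot [5] bring in further constraints by *activating* their hyperplanes. Kazachkov, Nadarajah, Balas, and Margot [10] observed that the cost of full activation can grow exponentially with the number of hyperplanes, and they replaced it by *partial hyperplane activation* (PHA). Their paper points to two ways of recovering strength. One is a hierarchy of procedures leading from PHA to full activation. The other is recursion: an experiment with two rounds suggests that GICs tail off less than standard intersection cuts (SICs) [2]. We determine limits on what the two can achieve together.

Let $P=\{x\in\mathbb R^n:Ax\ge b\}$ be a pointed rational polyhedron. One coordinate, denoted $t$, is binary, and $0\le t\le1$ are among the constraints. Let $P_I=\{x\in P:t\in\{0,1\}\}$, and assume that
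$$z_0=\min\{c^{\mathsf T}x:x\in P\}\quad\text{and}\quad z_I=\min\{c^{\mathsf T}x:x\in P_I\}$$
are finite. Cuts are generated from the split $S=\{x:0\le t\le1\}$. If all hyperplanes are activated, a single cut closes the gap $z_I-z_0$. Any failure on such a problem is therefore due to the limit on activations.

One might expect recursion to make up for this limit, since each round passes information to the next through the cuts in the basis. Our main result shows that, in the worst case, it does not. Suppose that every round adds all GICs that activate at most $k$ original constraints.

- If $k\ge n-1$, the bounds converge to $z_I$. When both values of $t$ are feasible, each round closes at least half of the remaining gap (Theorem 2).
- If $4\le k\le n-2$, there are instances on which all rounds together close less than any prescribed positive fraction of the gap (Theorem 3).

On the instances of Theorem 3, the restriction to original constraints amounts to deleting slack cuts after each solve. Theorem 8 allows every irredundant cut to be retained and activated, at the price of a constant factor: it uses $n=7k+9$ variables. For any $k\ge2$, it shows that PHA with two hyperplanes and full activation with $k$ hyperplanes can produce exactly the same sequence of relaxations when all their cuts are added, and that this sequence stalls. The conclusion thus covers the intermediate levels of the hierarchy, however they are defined.

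Both constructions work by flattening the basis cone. Each round replaces the cone by one whose slopes are smaller by a fixed factor. The gain in the bound is proportional to these slopes, so the gains form a convergent series. The constraints responsible for most of the gap have no effect unless more than $k$ of them are activated together.

Our results add to the literature on convergence of cutting plane methods. Lift-and-project cuts, which may use every constraint, give a finite algorithm for mixed 0–1 programs [3]. For a split, they correspond to SICs from bases that need not be feasible [1, 6]. The $\mathcal V$-polyhedral cuts of Balas and Kazachkov [4] attain the disjunctive bound by using an optimal basis of each term, and the proof of Theorem 2 uses the same information one term at a time. Finite versions of Gomory's method, including the recent one of Lee [11], need an objective that is integral at feasible points.

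Examples requiring infinitely many cuts are due to Sen and Sherali [13], Cook, Kannan, and Schrijver [9], and Owen and Mehrotra [12]; see also [8] and [7, Remark 19]. These involve several disjunctions. We borrow from [9] the technique of protecting a point by writing it as a convex combination of points from the two sides of a split. We know of no earlier lower bound on the number of activated hyperplanes needed for convergence.

Section 2 defines the rounds and proves the upper bound. Section 3 gives the matching lower bound. Section 4 treats PHA and the activation of earlier cuts, and Section 5 summarizes.

## 2 Rounds of hyperplane activation

Set $P^0=P$. In round $s\ge0$, we compute an optimal basis of $\min\{c^{\mathsf T}x:x\in P^s\}$, with vertex $x^s$ and value $z_s$. Its $n$ constraints define a cone $C^s$, on which $c^{\mathsf T}x\ge z_s$. If $t$ is integral at $x^s$, we stop. Otherwise we add cuts to obtain $P^{s+1}$, and we drop redundant cuts.

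We call the hyperplane $\{t=\sigma\}$ *side* $\sigma$, for $\sigma\in\{0,1\}$. For a set $\mathcal H$ of constraints, let $C^s(\mathcal H)$ be the set of points of $C^s$ that satisfy $\mathcal H$. Define the polyhedron
$$Q^s(\mathcal H)=\operatorname{cl}\operatorname{conv}\bigl(C^s(\mathcal H)\cap\operatorname{bd}S\bigr).$$

**Definition 1.** A *$k$-GIC* in round $s$ is an inequality that is violated by $x^s$ and valid for $Q^s(\mathcal H)$, for some set $\mathcal H$ of at most $k$ constraints of $P$. A round is *complete* if it adds all $k$-GICs.

These are exactly the cuts given by full activation of $\mathcal H$. The cuts from full activation are valid for $C^s(\mathcal H)\setminus\operatorname{int}S$ by [10, Section 3.1]. Conversely, a $k$-GIC is valid for that set, since otherwise the segment from $x^s$ to a violating point would cross $\operatorname{bd}S$ at a violating point. It is therefore satisfied by all intersection points and rays.

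A complete round yields a polyhedron. Indeed, there are finitely many sets $\mathcal H$, and for each one that gives any cut, the closure of the set of coefficient vectors of its cuts is a polyhedral cone.

**Theorem 2.** *Let $k\ge n-1$. Complete rounds of $k$-GICs either stop at an optimal solution or satisfy $z_s\to z_I$. If $P$ meets both sides, then $z_I-z_{s+1}\le\frac12(z_I-z_s)$ in every round.*

*Proof.* Let $v>z_s$. Suppose that for each $\sigma$ there is a set $\mathcal H_\sigma$ of at most $n-1$ constraints such that $c^{\mathsf T}x\ge v$ on $C^s(\mathcal H_\sigma)\cap\{t=\sigma\}$. Then
$$c^{\mathsf T}x\ge z_s+(v-z_s)(1-t)\qquad\text{and}\qquad c^{\mathsf T}x\ge z_s+(v-z_s)t$$
are $k$-GICs. Averaging them gives
$$z_{s+1}\ge(z_s+v)/2.\tag{1}$$

If $P$ meets side $\sigma$, the linear program on that side has $n-1$ variables and value at least $z_I$. It has an optimal dual solution supported on at most $n-1$ constraints. So if $P$ meets both sides and $z_s<z_I$, then (1) holds with $v=z_I$. This proves the second claim.

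For the first claim, suppose that the rounds never stop and $z_s\uparrow z^*<z_I$. The affine space $\{t=\sigma,\ c^{\mathsf T}x=z^*\}$ misses $P$ and has dimension at most $n-2$. (If the objective is a multiple of $t$, this space is empty, because $z^*$ lies strictly between the objective values of the two sides.) By Helly's theorem, some set $\mathcal H_\sigma$ of at most $n-1$ constraints has no solution in this space.

The objective values of the points of side $\sigma$ satisfying $\mathcal H_\sigma$ thus form a closed interval, possibly empty, that omits $z^*$. If the interval lies below $z^*$, then $C^s(\mathcal H_\sigma)$ misses side $\sigma$ for large $s$. Otherwise its left end exceeds $z^*$. Hence (1) holds for a fixed $v>z^*$ and all large $s$. This eventually gives $z_{s+1}>z^*$, a contradiction. ∎

The proof is unaffected if earlier cuts may also be activated.

We use two conventions below. Two sets *agree near* a point if they have the same intersection with some neighborhood of it. To impose $f\ge0$ *on side $0$* means to include the constraint $f+Kt\ge0$, and to impose it *on side $1$* means to include $f+K(1-t)\ge0$, where $K$ is a large constant.

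In our examples, $t$ is an affine function of the variables. Taking $t$ and a suitable $n-1$ slacks of the initial basis as coordinates puts them in the usual form with nonnegative variables.

## 3 Full activation of $n-2$ hyperplanes

**Theorem 3.** *Let $k\ge4$, $n\ge k+2$, and let $M>10$ be an integer. There is a rational instance with $n$ variables, one of them binary, and at most $6n-6$ constraints, such that $z_I=M$ and complete rounds of $k$-GICs give*
$$z_s=10\,(1-5^{-s})\qquad\text{for all }s\ge0.$$
*Each $x^s$ is the unique optimum over $P^s$ and lies on exactly $n$ facets. In particular, the fraction of the gap closed stays below $10/M$.*

We take $n=k+2\ge6$ until the end of the proof. Section 3.1 builds the instance. Section 3.2 analyzes a single round in Lemmas 6 and 7 and then proves the theorem.

### 3.1 The instance

The variables are $(g,z)\in V\times\mathbb R$, where
$$V=\Bigl\{g\in\mathbb R^n:\ g_1+\dots+g_5+\tfrac1{n-5}(g_6+\dots+g_n)=0\Bigr\}.$$
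The objective is $z$. Note that $\max_jg_j>0$ for every nonzero $g\in V$. Table 1 lists the vectors of $V$ that we use.

*Table 1: Vectors used in the construction.*

| Vector | $1$ | $2$ | $3$ | $4$ | $5$ | $6,\dots,n$ |
|---|---:|---:|---:|---:|---:|---:|
| $o$ | 7 | 7 | 7 | −7 | −7 | −7 |
| $w^1$ | 10 | 10 | −5 | −6 | −4 | −5 |
| $w^2$ | 0 | 0 | 10 | −6 | −4 | 0 |
| $v^1$ | 6 | 4 | 5 | −10 | −10 | 5 |
| $v^2$ | 6 | 4 | 0 | 0 | 0 | −10 |
| $b^1=w^1+w^2-o$ | 3 | 3 | −2 | −5 | −1 | 2 |
| $b^0=v^1+v^2-o$ | 5 | 1 | −2 | −3 | −3 | 2 |

The first five vectors are linearly independent. To see this, apply the forms $g_1-g_2$ and $g_4-g_5$ to a linear relation among them. The relation must then read $\alpha o+\beta(w^1-w^2)+\gamma(v^1-v^2)=0$. Coordinates 1 and 4 give $\beta=\gamma=-7\alpha/10$, and coordinate 3 gives $14\alpha=0$.

We can therefore choose a rational linear form $\tau$ on $V$ that equals $1$ on all vectors in the table. Define
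$$t=(1+\tau(g))/2,\qquad \epsilon_1=1,\qquad\epsilon_0=-1.$$
If $\tau(u)=1$, then $g=\epsilon_\sigma u$ lies on side $\sigma$. We also set
$$\begin{aligned}
\Pi_1&=\operatorname{aff}\{o,w^1,w^2\},& N_1&=\{1,2,3\},& h_1&=4,\\
\Pi_0&=\operatorname{aff}\{o,v^1,v^2\},& N_0&=\{4,\dots,n\},& h_0&=1,
\end{aligned}$$
and
$$B_\sigma=\{u\in\Pi_\sigma:\ -6<\epsilon_\sigma u_j<10\text{ for all }j\}.$$
The set $B_\sigma$ is open in $\Pi_\sigma$ and contains $b^\sigma$.

**Lemma 4.** *Let $\sigma\in\{0,1\}$ and $i\in N_\sigma$.*

1. *There is $u^i\in\Pi_\sigma$ such that $\epsilon_\sigma u^i$ has smallest entry $-6$, attained only at $h_\sigma$, and largest entry $10$, attained at $i$. Every coordinate at which it equals $10$ coincides with coordinate $i$ throughout $\Pi_\sigma$.*
2. *Some direction $d$ parallel to $\Pi_\sigma$ has $d_i=0$ and $d_{h_\sigma}\ne0$.*
3. *Some $u\in B_\sigma$ has $\epsilon_\sigma u_{h_{1-\sigma}}>8$ and $\epsilon_\sigma u_j<0$ for all $j\in N_{1-\sigma}$.*

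*Proof.* For part 1, take $u^1=u^2=w^1$, $u^3=w^2$, $u^4=u^5=v^1$, and $u^i=v^2$ for $i\ge6$.

For part 2 with $\sigma=1$, the vector $w^1-w^2$ is zero in coordinate 4 and nonzero in coordinate $i$, while $o-w^2$ is nonzero in coordinate 4. A combination of the two works. For $\sigma=0$, use $v^1-v^2$ and $o-v^2$.

For part 3, take $(3w^1+b^1)/4$ if $\sigma=1$ and $(3v^1+b^0)/4$ if $\sigma=0$. ∎

The next lemma supplies families of constraints that matter only when a whole family is activated.

**Lemma 5.** *There are families $\mathcal L_0,\mathcal L_1,\mathcal L_*$ of rational linear forms on $V$, of sizes $n-3$, $n-3$, and $n-1$, with the following properties.*

1. *Each family sums to zero. All forms vanish at $o$, and those in $\mathcal L_\sigma$ vanish on $\Pi_\sigma$.*
2. *Any selection of at most $n-2$ of the forms that contains neither all of $\mathcal L_0$ nor all of $\mathcal L_1$ is linearly independent.*
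3. *For $\sigma\in\{0,1\}$, every form outside $\mathcal L_\sigma$ is positive at some point of $B_\sigma$.*

*Proof.* The triples of families with property 1 form a vector space defined over $\mathbb Q$. It suffices to show that, in this space, property 2 holds on a dense open set and property 3 holds on a nonempty open set.

Let $F$ be the space of forms vanishing at $o$, and let $F_\sigma$ be the space of forms vanishing on $\Pi_\sigma$. The independence of the five vectors gives
$$\dim F=n-2,\qquad \dim F_\sigma=n-4,\qquad \dim(F_0\cap F_1)=n-6.$$
So $F$ has a basis consisting of $n-6$ elements of $F_0\cap F_1$, two further elements of $F_0$, and two further elements of $F_1$.

Fix a selection as in property 2, containing $n_\sigma\le n-4$ members of $\mathcal L_\sigma$. It omits a member of each family, so the selected forms can be prescribed freely in $F_0$, $F_1$, and $F$, respectively. We can make them distinct basis elements. For $\mathcal L_\sigma$, use the two elements specific to $F_\sigma$ first and then the common ones. There are enough because
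$$\max\{n_0-2,0\}+\max\{n_1-2,0\}\le n-6.$$
For $\mathcal L_*$, use elements that are left over. Hence some maximal minor of the selection is a nonzero polynomial on our vector space. As there are finitely many selections, property 2 holds on a dense open set.

Property 3 is an open condition, so one example suffices. The vectors $o,b^1,w^1,b^0,v^1$ are independent. Let $f_1$ equal $1$ at $w^1$ and $0$ at the other four, and let $f_0$ equal $1$ at $v^1$ and $0$ at the other four. Then $f_\sigma$ vanishes on $\Pi_{1-\sigma}$, and it takes both signs on $B_\sigma$ near $b^\sigma$. Let $\mathcal L_0$, $\mathcal L_1$, and $\mathcal L_*$ consist of nonzero multiples, summing to zero, of $f_1$, $f_0$, and $f_0+f_1$, respectively. ∎

The polyhedron $P$ is defined by $0\le t\le1$ and the following constraints, where $\sigma\in\{0,1\}$:
$$\begin{aligned}
z&\ge g_j &&&&(j=1,\dots,n), &&(2)\\
g_{h_\sigma}&\ge8+g_i/5 &&\text{on side }1-\sigma &&(i\in N_\sigma), &&(3)\\
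z+\epsilon_\sigma\ell(g)&\ge10 &&\text{on side }\sigma &&(\ell\in\mathcal L_\sigma), &&(4)\\
z+\epsilon_\sigma\ell(g)&\ge M &&\text{on side }\sigma &&(\ell\in\mathcal L_*). &&(5)
\end{aligned}$$
There are $6n-6$ constraints in all. We call the constraint (3) with index $i$ *link $i$*, and we call the $n-3$ constraints (4) for a given $\sigma$ *group $\sigma$*.

It remains to fix the scale of the forms and the constant $K$. To do so, we assign a *test vector* $u\in V$ with $\tau(u)=1$ to every set $\mathcal H$ of at most $n-2$ constraints. If $\mathcal H$ contains a whole group, it has room for only one more constraint. This leaves three types.

**Type I: $\mathcal H$ contains no whole group.** By Lemma 5(2), all forms occurring in $\mathcal H$ are positive at some $d\in V$. Subtracting a multiple of $o$, we may assume $\tau(d)=0$. Let $u=o+\rho d$ with $\rho>0$ small. Then these forms are positive at $u$, and $|u_j|<8$ for all $j$. Since $7>8-7/5$, the vector $\epsilon_\sigma u$ strictly satisfies the links imposed on side $\sigma$.

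**Type II: $\mathcal H$ contains group $\sigma$ and no link $i\in N_\sigma$.** If $\mathcal H$ has a further constraint from (4) or (5), choose $u\in B_\sigma$ at which its form is positive, using Lemma 5(3). Otherwise take $u$ from Lemma 4(3), so that $\epsilon_\sigma u$ strictly satisfies the links imposed on side $\sigma$.

**Type III: $\mathcal H$ consists of group $\sigma$ and a link $i\in N_\sigma$.** Take $u=u^i$ from Lemma 4(1).

There are finitely many test vectors. Multiply all forms by a large integer, so that each value $\ell(u)$ made positive above exceeds $M$. Then choose $K$ so large that every constraint imposed on side $\sigma$ is strict whenever $z\ge0$ and $g$ is $0$, $\epsilon_{1-\sigma}o$, or $\epsilon_{1-\sigma}u$ for a test vector $u$.

Summing (5) shows that $z\ge M$ on both sides. The point $(o,M)$ is feasible, so $z_I=M$.

### 3.2 Analysis of the rounds

We will show that the basis cone in round $s$ is
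$$D^s=\{(g,z):\ z-10\ge5^{-s}(g_j-10)\text{ for all }j\}.$$
This cone is simplicial, and $z$ attains its minimum over it only at the apex $\bar x^s=(0,\,10(1-5^{-s}))$. The cone $D^0$ is given by (2).

In the next two lemmas, we fix $s$ and define $C^s(\mathcal H)$ and $Q^s(\mathcal H)$ using $C^s=D^s$. We write points as $(g,\zeta)$, where $z=10+5^{-s}(\zeta-10)$. In these coordinates,
$$D^s=\{\zeta\ge g_j\text{ for all }j\},\qquad D^{s+1}=\{\zeta\ge8+g_j/5\text{ for all }j\},$$
with apexes $\bar x^s=(0,0)$ and $\bar x^{s+1}=(0,8)$. Moreover,
$$g_j\le\zeta\ \text{ and }\ g_j\le10\quad\Longrightarrow\quad z-10\ge5^{-s}(g_j-10)\ge g_j-10.\tag{6}$$
So a point of $D^s$ with all $g_j\le10$ satisfies (2), strictly if $\zeta>\max_jg_j$, and has $z\ge0$.

**Lemma 6.** *If $\mathcal H$ has type I or II, then $\bar x^{s+1}$ lies in the interior of $Q^s(\mathcal H)$.*

*Proof.* Let $u$ be the test vector. For type I, take $\sigma=1$, $p=(u,8)$, and $p'=(-u,8)$. For type II, take $p=(\epsilon_\sigma u,10)$ and $p'=(-\epsilon_\sigma u,6)$. In both cases, $p$ lies on side $\sigma$, $p'$ lies on side $1-\sigma$, and their midpoint is $\bar x^{s+1}$.

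Both points lie in the interior of $D^s$ and have all $g_j<10$. By (6), they satisfy (2) strictly and have $z\ge0$. Now consider a constraint of $\mathcal H$ from (3)–(5) at one of the two points.

- If the constraint is imposed on the other side, it is strict by the choice of $K$.
- If it is a link imposed on the same side, it is strict by the choice of $u$.
- In type II, the constraints of group $\sigma$ hold with equality at $p$, because $z=10$ and $u\in\Pi_\sigma$.
- In every remaining case, the left-hand side is $z+\ell(u)>M$, so the constraint is strict.

Thus $C^s(\mathcal H)$ contains $p$ and a neighborhood of $p'$ within side $1-\sigma$. The midpoint of $p$ and $p'$ is interior to their convex hull. ∎

**Lemma 7.** *If $\mathcal H$ consists of group $\sigma$ and link $i\in N_\sigma$, then*
$$\zeta\ge8+g_i/5\tag{7}$$
*is valid for $Q^s(\mathcal H)$, and $Q^s(\mathcal H)$ agrees with this halfspace near $\bar x^{s+1}$.*

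*Proof.* Write $h=h_\sigma$. On side $\sigma$, summing the group gives $z\ge10$, that is, $\zeta\ge10$. Together with $\zeta\ge g_i$, this implies (7). On side $1-\sigma$, we have $\zeta\ge g_h\ge8+g_i/5$. So (7) is valid.

Let $r=\epsilon_\sigma u^i$, $p=(r,10)$, and $p'=(-r,6)$. By Lemma 4(1) and the choice of $K$, both points belong to $C^s(\mathcal H)$, and their tight constraints are as follows.

- At $p$, they are the group and the constraints $\zeta\ge g_j$ with $r_j=10$.
- At $p'$, they are link $i$ and $\zeta\ge g_h$.

The midpoint of $p$ and $p'$ is $\bar x^{s+1}$, which therefore lies in $Q^s(\mathcal H)$.

Take any inequality valid for $Q^s(\mathcal H)$ and tight at $\bar x^{s+1}$. Write it as $\lambda(\zeta-8)\ge\varphi(g)$ with $\varphi$ linear. We have $\lambda\ge0$, since increasing $\zeta$ preserves all constraints. The inequality is tight at both $p$ and $p'$. We show that $\varphi(g)=\lambda g_i/5$ by checking this on a spanning subset of $V$.

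First, tightness at $p$ gives $\varphi(r)=2\lambda=\lambda r_i/5$.

Next, let $E=\{d\in V:\tau(d)=0,\ d_h=d_i/5\}$. For small $d\in E$, both points $p'\pm(d,d_h)$ lie in $C^s(\mathcal H)$ on side $1-\sigma$. Hence $\varphi(d)=\lambda d_h=\lambda d_i/5$.

Finally, let $d^*$ be a short direction from Lemma 4(2). The forms of $\mathcal L_\sigma$ vanish at $d^*$, and so does every coordinate $j$ with $r_j=10$. So both points $p\pm(d^*,0)$ lie in $C^s(\mathcal H)$ on side $\sigma$. Hence $\varphi(d^*)=0=\lambda d^*_i/5$.

Since $d^*\in\ker\tau\setminus E$ and $\tau(r)\ne0$, the set $E\cup\{d^*,r\}$ spans $V$. Thus every valid inequality tight at $\bar x^{s+1}$ is a nonnegative multiple of (7). As $Q^s(\mathcal H)$ is a polyhedron, the claim follows. ∎

*Proof of Theorem 3.* Let $T^0=P$ and
$$T^{s+1}=T^s\cap\bigcap_{|\mathcal H|\le k}Q^s(\mathcal H),$$
with $Q^s(\mathcal H)$ defined from $D^s$ as above. We claim that $T^s$ agrees with $D^s$ near $\bar x^s$. This holds for $s=0$ by the choice of $K$.

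Assume the claim for $s$. Points slightly above $\bar x^s$ are then interior to $T^s$. Increasing $z$ is a recession direction of $T^s$, so $\bar x^{s+1}$ is interior to $T^s$ as well. Every index $i$ occurs in a set of type III, so Lemmas 6 and 7 give the claim for $s+1$.

Next we show by induction that
$$T^s\subseteq P^s\subseteq D^s.\tag{8}$$
This is clear for $s=0$. If it holds for $s$, then $P^s$ agrees with $D^s$ near $\bar x^s$. So $x^s=\bar x^s$ is the unique optimum, it lies on exactly $n$ facets, and $C^s=D^s$. Every $k$-GIC is then valid for $T^{s+1}$. The $n$ inequalities (7) cut off $x^s$, so they are added. This gives (8) for $s+1$ and proves the theorem for $n=k+2$.

For $n>k+2$, append $n-k-2$ nonnegative variables of cost $1$ that occur in no other constraint. The sets $D^s$, $Q^s(\mathcal H)$, and $T^s$ are replaced by their products with an orthant, and the induction (8) is unchanged. ∎

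### 3.3 Other ways of running the rounds

The proof uses only that each round adds $k$-GICs, including the $n$ cuts (7). This has three consequences for the instance with $n=k+2$.

**Cut selection.** By Lemmas 6 and 7, the cuts (7) are, up to scaling, the only $k$-GICs tight at $x^{s+1}$. All $n$ have positive dual multipliers. Any finite selection of $k$-GICs that attains the best possible bound in a round must therefore contain them. Selecting cuts optimally in each round gives the same stalled sequence.

**Deleting slack cuts.** If slack cuts are deleted after each solve, the remaining cuts are those in the basis. Every constraint of the current linear program is then available for cut generation, and the sequence is unchanged.

**Lift-and-project pivoting.** The closed convex hull of a pointed polyhedron minus an open split is described by the constraints of the polyhedron and the SICs of its bases, feasible or not [1]. By Lemma 7, the cut (7) defines a facet of this hull for $C^s(\mathcal H)$. It is thus the SIC of a basis that differs from the optimal one in at most $n-2$ constraints. Conversely, every violated SIC of a basis obtained by bringing in at most $n-2$ original constraints is an $(n-2)$-GIC. So adding all these lift-and-project cuts [6] in every round stalls too.

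## 4 Partial activation and retained cuts

We now allow the set $\mathcal H$ in Definition 1 to contain facet-defining inequalities of $P^s$ as well as constraints of $P$. An earlier cut can summarize many original constraints, so a different construction is needed.

We use the following facts about the distance 1 PHA procedure [10, Algorithm 1].

- It starts from the points at which the rays of $C^s$ meet $\operatorname{bd}S$, together with the rays that do not meet it.
- Activating a constraint deletes every initial point whose ray crosses the constraint's hyperplane before reaching $\operatorname{bd}S$.
- The points it adds lie on that hyperplane and in $C^s\cap\operatorname{bd}S$. The rays it adds are recession directions of $C^s$.

Its cuts are the inequalities that are violated by $x^s$ and satisfied by the resulting points and rays. By the validity theorems of [10], applied to $C^s(\mathcal H)$, the cuts obtained from at most $k$ activations, tilted or not, are $k$-GICs.

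**Theorem 8.** *Let $k\ge2$ and $M>1$. There are a rational instance with $n=7k+9$ variables, one of them binary, and $7n$ constraints, and a number $\theta\in(0,1)$, with $z_I>M$ and the following property. Suppose each round adds a set of $k$-GICs, in the wider sense of this section, that includes all those given by PHA with two activations. Then the polyhedra $P^s$ do not depend on the sets chosen, each has a unique optimum lying on exactly $n$ facets, and $z_s=1-\theta^s$ for all $s\ge0$.*

### 4.1 The instance

Let $J=J_0\cup J_1$, where $J_0$ and $J_1$ are disjoint sets of size $k+1$. Put $R=4k+6$ and $q=R+k$. The variables are $\xi\in\mathbb R^J$, $y\in\mathbb R^q$, and the objective $z$. Their number is $7k+9$.

For $0\le r<R$, let $m_r(y)=\sum_{l=1}^q l^r y_l$. Fix a bijection $(i,e)\mapsto r(i,e)$ from $J\times\{0,1\}$ to $\{2,\dots,R-1\}$, and define
$$t=\tfrac12+m_1(y),\qquad y_0=-\sum_{i\in J}\xi_i-m_0(y),$$
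$$a^e_i=\xi_i-m_{r(i,e)}(y),\qquad \bar a^e_\sigma=\frac1{k+1}\sum_{i\in J_\sigma}a^e_i .$$

Any $R$ columns of the matrix $(l^r)$ form a nonsingular Vandermonde matrix. This gives the following property.

> **(V)** Any prescribed changes in $t$ and in all the $a^e_i$ are realized by some direction that fixes $\xi$, $z$, $y_0$, and any $k$ chosen coordinates of $y$. There is an integer $\Gamma\ge1$ such that, if all prescribed changes are at most $5(k+1)$ in absolute value, the direction can be chosen to change each $y_l$ by at most $\Gamma$.

Set $\delta=1/(4\Gamma)$. For $e\in\{0,1\}$, define
$$G_e=\{a_i^e:i\in J\}\cup\{\delta y_l:0\le l\le q\},\qquad\gamma_e=\max_{g\in G_e}g.$$
The $n$ forms in $G_e$ span the linear forms in $(\xi,y)$. They satisfy the positive relation
$$\sum_{i\in J}a^e_i+y_0+\sum_{l=1}^q\Bigl(1+\sum_{i\in J}l^{r(i,e)}\Bigr)y_l=0 .$$
Thus $\gamma_e>0$ unless $(\xi,y)=0$. By homogeneity and compactness, there is a rational $\theta\in(0,\frac12]$ such that
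$$\theta\gamma_{1-e}\le\gamma_e/2\qquad(e=0,1).\tag{9}$$

Let $P$ be defined by $0\le t\le1$ and
$$\begin{aligned}
z&\ge g&&(g\in G_0),&&(10)\\
\bar a^e_\sigma&\ge1-\theta+\theta g\quad\text{on side }\sigma&&(e,\sigma\in\{0,1\},\ g\in G_{1-e}),&&(11)\\
|\xi_i|,\ |y_l|&\le\eta(1+z)&&(i\in J,\ 1\le l\le q).&&(12)
\end{aligned}$$
These are $7n$ constraints. Choose $K>2$ so that each constraint (11) imposed on side $\sigma$ is strict wherever $t=1-\sigma$ and $\min\{\gamma_0,\gamma_1\}\le2$. This is possible because the last condition bounds $(\xi,y)$. Choose $\eta>0$ so small that, on $P\cap\{z\le M\}$,
$$|a_i^e|\le\tfrac14,\qquad|y_l|\le\tfrac14\quad(0\le l\le q),\qquad|t-\tfrac12|\le\tfrac14.\tag{13}$$

Applying (V) at the origin gives a point with $t=1$, all $a^e_i=1$, and $\gamma_0=\gamma_1=1$. It satisfies (11), and it is feasible once $z$ is large. So $z_I$ is finite, and (13) gives $z_I>M$.

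### 4.2 Analysis of the rounds

For $s\ge0$, let
$$D^s=\{z-1\ge\theta^s(g-1)\text{ for all }g\in G_{s\bmod2}\}.$$
The cone $D^0$ is given by (10). We will prove by induction that
$$P^s=P\cap D^0\cap\dots\cap D^s.\tag{14}$$

Assume (14) for some $s$, and put $e=s\bmod2$. The apex of $D^s$ has $(\xi,y)=0$ and $z=1-\theta^s$. All other constraints in (14) are strict there. So this apex is the unique optimum $x^s$, it lies on exactly $n$ facets, and $C^s=D^s$. Writing $z=1+\theta^s(\zeta-1)$, we have
$$D^s=\{\zeta\ge\gamma_e\},\qquad D^{s+1}=\{\zeta\ge1-\theta+\theta\gamma_{1-e}\}.$$
The next two lemmas show that two partial activations suffice for each constraint of $D^{s+1}$, and that $k$ full activations give nothing more.

**Lemma 9.** *For each $g\in G_{1-e}$, the inequality $\zeta\ge1-\theta+\theta g$ is a $2$-GIC given by PHA with two activations.*

*Proof.* Activate the two constraints (11) with this $e$ and $g$, and let $H_\sigma$ be the one imposed on side $\sigma$. Let $F$ be the set of points of $D^s$ that violate the inequality. It contains $x^s$. By (9), points of $F$ satisfy $\gamma_e\le\zeta<1+\gamma_e/2$, so $\gamma_e<2$.

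A point of $F$ on side $\sigma$ violates $H_\sigma$, because $\bar a^e_\sigma\le\zeta<1-\theta+\theta g$. Hence the inequality is a $2$-GIC. Such a point also satisfies $H_{1-\sigma}$ strictly, by the choice of $K$. It therefore lies on neither hyperplane, and neither activation adds a point of $F$.

Since $x^s$ satisfies both constraints strictly, every initial point in $F$ on side $\sigma$ is deleted when $H_\sigma$ is activated. Finally, (9) shows that every recession direction of $D^s$ satisfies the homogeneous inequality $\zeta\ge\theta g$. So the final collection of points and rays satisfies the cut. ∎

**Lemma 10.** *Every $k$-GIC in round $s$ is valid for $P^s\cap D^{s+1}$.*

*Proof.* Let the cut come from $\mathcal H$, whose members are among the constraints in (14). Let $x\in P^s\cap D^{s+1}$, and suppose first that $z\le1$ at $x$. We will place $x$ on a segment whose ends lie in $C^s(\mathcal H)$ on opposite sides.

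Put $\mu=1-\theta+\theta\gamma_{1-e}(x)$. Then $\mu\le\zeta(x)$, and (13) gives $\frac12\le\mu\le1$. Call a form of $G_{1-e}$ *frozen* in either of two cases:

- it is the form $g$ of a constraint of $\mathcal H$ that belongs to (11) or to one of $D^0,\dots,D^s$;
- it is $\delta y_l$, and $\mathcal H$ contains a constraint (12) on $y_l$.

At most $k$ forms are frozen. So each $J_\sigma$ contains an index $i_\sigma$ for which $a^{1-e}_{i_\sigma}$ is not frozen.

By (V), there is a direction $d$ that increases $t$ by $1$ and fixes $\xi$, $z$, $y_0$, and all frozen forms, such that the points $p_\sigma=x+(\sigma-t(x))d$ satisfy
$$a^e_i(p_\sigma)=\mu\quad(i\in J_\sigma),\qquad\bar a^{1-e}_\sigma(p_\sigma)=1.$$
To meet the last condition, we change $a^{1-e}_i$ only for $i\in\{i_0,i_1\}$. By (13), all prescribed changes are at most $5(k+1)$ in absolute value, so the bound $\Gamma$ applies.

Every form of $G_e$ is at most $\mu$ at $p_\sigma$. For $a^e_i$ with $i\in J_\sigma$, this holds by construction. For $i\in J_{1-\sigma}$, the form equals $\mu$ at $p_{1-\sigma}$ and is smaller at $x$, so it is smaller still at $p_\sigma$. Lastly, $\delta y_l\le\delta(\frac14+\Gamma)\le\frac12\le\mu$.

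As $\zeta$ is unchanged, it follows that $p_\sigma\in D^s$. The bounds on $t$ hold at $p_\sigma$, and we check the other constraints of $\mathcal H$ in turn.

- A constraint of $D^{s'}$, $s'\le s$, with $g\in G_e$ holds because $z-1\ge\theta^s(g-1)\ge\theta^{s'}(g-1)$, using $g\le1$.
- A constraint of $D^{s'}$ with $g\in G_{1-e}$, or a constraint (12), has the same slack as at $x$.
- A constraint (11) imposed on side $1-\sigma$ holds by the choice of $K$, since $\gamma_e(p_\sigma)\le1$.
- A constraint (11) on side $\sigma$ with left-hand side $\bar a^e_\sigma$ holds because its form $g$ is frozen and $\mu\ge1-\theta+\theta g(x)$.
- A constraint (11) on side $\sigma$ with left-hand side $\bar a^{1-e}_\sigma$ holds because that side equals $1$ and its form $g\in G_e$ is at most $1$.

Thus $p_0,p_1\in C^s(\mathcal H)\cap\operatorname{bd}S$. Hence $x\in Q^s(\mathcal H)$, and $x$ satisfies the cut.

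Now suppose that $z>1$ at $x$. Let $x'$ be the point with $z=1$ on the segment from $x^s$ to $x$. Then $x'\in P^s$, and $x'\in D^{s+1}$ by (13). The cut holds at $x'$ and fails at $x^s$, so it holds at $x$. ∎

*Proof of Theorem 8.* Equation (14) holds for $s=0$. If it holds for $s$, then Lemmas 9 and 10 give $P^{s+1}=P^s\cap D^{s+1}$, whichever admissible set of cuts is added. The remaining claims follow from the description of $x^s$ given after (14). ∎

## 5 Summary

With one binary variable and $k\ge4$, complete rounds that activate $k$ original constraints converge on every instance with at most $k+1$ variables. With $k+2$ variables, they can leave almost all of the gap open. If irredundant earlier cuts may also be activated, the same failure occurs with $7k+9$ variables. On those instances, full activation of $k$ hyperplanes gains nothing over partial activation of two. In both settings, a convergence guarantee requires a number of activations that is linear in the dimension.

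Our lower bounds apply to rounds that contain the cuts of Lemma 7 or Lemma 9. Deliberately weaker rounds may visit other vertices, and we make no claim about them. The exact threshold when earlier cuts may be activated remains open, as does the smallest dimension in which complete rounds can fail for $k\le3$.
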